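# A Critical Instance for Checking Acyclicity of Positive Preference Rules under Denial Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference rules describe which of two conflicting facts of an inconsistent knowledge base should be kept. Bienvenu, Bourgaux, Inoue and Jean (2025) proved that, for positive rules with inequalities and binary denial constraints, it is decidable whether the induced relation is acyclic on all data, and that the problem is in coNP for bounded predicate arity. Their proof shortens a cycle and then reconstructs a database around it. We give a simpler proof, by showing that it suffices to inspect a single instance, which contains all facts over a linear number of constants. The argument does not require binary conflicts, so decidability for these rules extends to arbitrary denial constraints. One further step gives a polynomial-time algorithm when the constraints have bounded predicate arity and a bounded number of relational atoms each.

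## 1 Introduction

When a dataset violates its constraints, queries can still be answered by evaluating them over its *repairs* (Arenas, Bertossi, and Chomicki 1999). If some facts are more reliable than others, a *priority relation* between conflicting facts can be used to retain only the best repairs (Staworko, Chomicki, and Marcinkowski 2012; Bienvenu and Bourgaux 2020). Such a relation must be acyclic.

Bienvenu et al. (2025) proposed to generate priority relations from *preference rules*. They call a ruleset $\Sigma$ *$\mathcal T$-acyclic* if, under the logical theory $\mathcal T$, it produces no cycle on any data. This property is undecidable for their full rule language. Their main result on the problem (Theorem 4 of their paper) concerns the language $\mathcal{PL}_{\mathsf{pos}}$ of positive rules with inequalities: if $\mathcal T$ consists of binary denial constraints, then $\mathcal T$-acyclicity is decidable, and it is in coNP for bounded predicate arity. They anticipated an extension to arbitrary denial constraints, at the price of a substantially harder proof.

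We prove this theorem, together with the extension, without shortening any cycle. We fix one finite instance and consider those of its facts that lie on a cycle in *some* instance. Each of them turns out to have a successor of the same kind in the fixed instance. If there are any such facts, finiteness therefore forces a cycle.

Section 2 recalls the definitions. Section 3 presents the instance, derives the theorem, and improves its coNP bound to PTime. Section 4 compares the two proofs and credits the techniques used, and Section 5 concludes. Complete proofs are given in the appendix.

## 2 Preliminaries

We use the framework of Bienvenu et al. (2025). Constants are of two kinds, *data constants* and *identifiers*. Predicates are either *data predicates* or *metadata predicates*, and each metadata predicate has a designated set of identifier positions. Fresh constants of both kinds and fresh predicates are always available.

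**Instances.** A *fact* is a data predicate applied to data constants, and a *dataset* is a finite set of facts. A *meta-fact* is a metadata predicate applied to constants, with identifiers exactly at its identifier positions. An *instance* $I=(\mathcal D,\mathbf{id},\mathcal F)$ consists of a dataset $\mathcal D$, an injection $\mathbf{id}$ from $\mathcal D$ to the identifiers, and a finite set $\mathcal F$ of meta-facts whose identifiers belong to $\mathbf{id}(\mathcal D)$. The pair $(\mathbf{id},\mathcal F)$ is called the *meta-database*.

**Constraints and conflicts.** A *denial constraint* has the form $\varphi\to\bot$, where $\varphi$ is a conjunction of relational atoms and inequalities, possibly with constants. Its *width* is its number of relational atoms, and it is *binary* if its width is at most two. As usual, distinct constants denote distinct objects, and every variable of a constraint occurs in one of its relational atoms.

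Given a finite set $\mathcal T$ of denial constraints, a dataset is *inconsistent* if some assignment sends the relational atoms of a constraint into the dataset and satisfies the inequalities of that constraint. A *conflict* is an inclusion-minimal inconsistent dataset. Whether a set of facts is a conflict thus does not depend on the dataset that contains it. By minimality, every conflict is the image of the relational atoms of a single constraint.

**Preference rules.** A rule of $\mathcal{PL}_{\mathsf{pos}}$ has head $\mathsf{pref}(x_1,x_2)$ and a body built with $\wedge$ and $\exists$ from the three types of atoms listed below. Terms are variables or constants of either kind. We rename bound variables apart and drop the quantifiers. A *match* of a rule in $I=(\mathcal D,\mathbf{id},\mathcal F)$ is an assignment $\nu$ of constants to its variables, extended to constants by the identity, such that:

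- for each *relational atom* $P(\vec t)$ of the body, $P(\nu(\vec t))\in\mathcal D\cup\mathcal F$;
- for each *id-atom* $x=\mathbf{id}(P(\vec t))$, where $P$ is a data predicate, $P(\nu(\vec t))$ belongs to $\mathcal D$ and has identifier $\nu(x)$;
- for each *inequality* $x\neq t$, $\nu(x)\neq\nu(t)$.

We may assume that every variable occurs in the head, in a relational atom, or in an id-atom. Indeed, a rule containing $x\neq x$ can be discarded. Any other inequality with a variable that violates the assumption can be deleted, since a fresh value satisfies it.

**Acyclicity.** Let $\Sigma$ be a finite set of rules. We write $\alpha\succ_I\beta$ if this edge has a *witness* $(\mathcal C,\sigma,\nu)$ in $I$. A witness consists of a conflict $\mathcal C\subseteq\mathcal D$ containing $\alpha$ and $\beta$, a rule $\sigma\in\Sigma$, and a match $\nu$ of $\sigma$ in $I$ with $\nu(x_1)=\mathbf{id}(\alpha)$ and $\nu(x_2)=\mathbf{id}(\beta)$. We allow $\alpha=\beta$, and such a loop counts as a cycle. The set $\Sigma$ is *$\mathcal T$-acyclic* if $\succ_I$ is acyclic for every instance $I$. Both $\mathcal T$ and $\Sigma$ are inputs of the decision problem.

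## 3 Checking Acyclicity on a Single Instance

Throughout, $\mathcal T$ is a finite set of denial constraints, $\Sigma\subseteq\mathcal{PL}_{\mathsf{pos}}$ is finite, and $n$ is their total length.

### 3.1 The Critical Instance

Adding facts to an instance destroys neither matches nor conflicts, which suggests taking all facts over a suitable set of constants. Let $A_0$ be the set of data constants occurring in $\mathcal T$ or $\Sigma$, and let $A$ consist of $A_0$ and $n$ further data constants. Let $\mathsf{Aux}$ be a unary data predicate occurring in neither $\mathcal T$ nor $\Sigma$. Its only purpose is to supply identifiers.

**Definition 1.** The *critical instance* $I^*=(\mathcal D^*,\mathbf{id}^*,\mathcal F^*)$ is defined as follows:

- $\mathcal D^*$ consists of all facts over $A$ whose predicate is $\mathsf{Aux}$ or occurs in $\mathcal T$ or $\Sigma$;
- $\mathbf{id}^*$ is a fixed injection under which every identifier occurring in $\Sigma$ names an $\mathsf{Aux}$-fact;
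- $\mathcal F^*$ consists of all meta-facts over $A\cup\mathbf{id}^*(\mathcal D^*)$ whose predicate occurs in $\Sigma$.

The identifier of an $\mathsf{Aux}$-fact is *spare* if it does not occur in $\Sigma$. As there are at least $n$ $\mathsf{Aux}$-facts, there are at least as many spare identifiers as any rule has variables.

By the *data constants of a witness* $(\mathcal C,\sigma,\nu)$ we mean those occurring in $\mathcal C$ or as values of variables under $\nu$. The critical instance contains every edge that can be witnessed using only data constants from $A$:

**Lemma 1.** *If $\alpha\succ_I\beta$ has a witness whose data constants lie in $A$, then $\alpha\succ_{I^*}\beta$.*

A cycle may use arbitrarily many constants, but a single witness uses at most $n$ outside $A_0$. We can therefore follow a cycle while staying inside $A$, by reusing the constants that the current edge does not need. This yields the key result.

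**Theorem 1.** *For any finite set $\mathcal T$ of denial constraints and finite $\Sigma\subseteq\mathcal{PL}_{\mathsf{pos}}$, the set $\Sigma$ is $\mathcal T$-acyclic iff $\succ_{I^*}$ is acyclic.*

**Example 1.** Consider the following constraint and rule:

$$R(x,y)\wedge R(y,z)\wedge x\neq y\wedge y\neq z\wedge x\neq z\to\bot,$$

$$x_1=\mathbf{id}(R(u,v))\wedge x_2=\mathbf{id}(R(v,w))\to\mathsf{pref}(x_1,x_2).$$

The facts $R(c_1,c_2),R(c_2,c_3),\dots,R(c_{100},c_1)$ form a cycle. Let us follow it using only $c_1,c_2,c_3$. The first edge leads to $R(c_2,c_3)$. The second leads to $R(c_3,c_4)$ and does not involve $c_1$, so we swap $c_4$ and $c_1$ in the whole dataset. We arrive at $R(c_3,c_1)$, which lies on a cycle of the renamed dataset. Its successor there is $R(c_1,c_5)$, and swapping $c_5$ with $c_2$ brings us to $R(c_1,c_2)$, a fact already visited.

### 3.2 Decidability and Complexity

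Theorem 1 reduces the problem to finding a cycle in a finite graph. Restricted to binary constraints, the following consequence is Theorem 4 of Bienvenu et al. (2025).

**Theorem 2.** *For denial constraints and rules in $\mathcal{PL}_{\mathsf{pos}}$, $\mathcal T$-acyclicity is decidable. For fixed $k$ and $m$, it is in coNP if the constraints have width at most $k$ and use predicates of arity at most $m$.*

The critical instance also gives a better bound, which is not needed for Theorem 2. In $I^*$, relational atoms of rule bodies only restrict the kinds of their arguments. Finding a match therefore amounts to solving equations and checking inequalities.

**Theorem 3.** *For fixed $k$ and $m$, $\mathcal T$-acyclicity is in PTime for rules in $\mathcal{PL}_{\mathsf{pos}}$ and denial constraints that have width at most $k$ and use predicates of arity at most $m$.*

The definitions of conflicts and $\mathcal T$-acyclicity apply equally to ontologies, with their usual notion of inconsistency. A standard translation into denial constraints gives the following.

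**Corollary 1.** *For DL-Lite$_{\mathsf{core}}$ ontologies and rules in $\mathcal{PL}_{\mathsf{pos}}$, $\mathcal T$-acyclicity is in PTime.*

## 4 Related Work

The closest work is that of Bienvenu et al. (2025), who gave the only earlier proof of their theorem that we know of. (The subsequent paper of Bienvenu et al. (2026) concerns query answering once a priority relation is given.) Their proof finds, on a long cycle, two facts that are isomorphic over the constants of the first fact, and removes the segment between them. To reconnect the cycle, it defines a sequence of partial renamings by induction along the remaining edges. It then builds new matches, a new dataset and a new meta-database, verifies the edges and conflicts, and counts isomorphism types.

We share with that proof the use of renaming and of the positivity of rule bodies, as well as the final guess-and-check step. The simplification is that no cycle has to be cut or reconnected. Each of our renamings is a permutation applied to a whole instance, so it automatically preserves inequalities and conflicts of any size. Only one edge is considered at a time, and the instance that receives the edges is fixed in advance.

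The underlying techniques come from other settings. The name *critical instance*, and the idea of testing all databases through one that contains every fact over a few constants, come from the study of chase termination (Marnette 2009). Inequalities and the minimality of conflicts prevent us from merging constants as is done there. We reuse constants instead, which is the classical way of keeping runs of register automata within a finite alphabet (Kaminski and Francez 1994). Such symmetry arguments are standard for sets with atoms (Bojańczyk 2019). Finally, Theorem 3 uses the familiar method of testing inequalities on a most general solution of a system of equations (see Lassez, Maher, and Marriott 1988).

## 5 Conclusion and Future Work

For positive preference rules with inequalities and denial constraints, acyclicity on all instances is equivalent to acyclicity on one explicit instance. This gives a short proof of the theorem of Bienvenu et al. (2025), extends its decidability statement to non-binary constraints, and replaces its coNP bound by PTime.

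We have not determined the exact complexity when arity or width is unbounded. Another question, raised by Bienvenu et al. (2025), is how to take into account constraints on the metadata, such as dates being unique and totally ordered. The set $\mathcal F^*$ violates such constraints, so our argument does not cover that setting.

## A Appendix: Proof of the Main Theorem

**Lemma 1.** *If $\alpha\succ_I\beta$ has a witness whose data constants lie in $A$, then $\alpha\succ_{I^*}\beta$.*

*Proof.* Let $I=(\mathcal D,\mathbf{id},\mathcal F)$, let $(\mathcal C,\sigma,\nu)$ be the witness, and let $W$ be $\mathcal D\cap\mathcal D^*$ without its $\mathsf{Aux}$-facts. Then $W$ contains $\mathcal C$ and every fact $P(\nu(\vec t))$ arising from a relational atom or id-atom of $\sigma$ with data predicate $P$.

Only the identifiers need to change. Obtain $\nu^*$ from $\nu$ by replacing, among the values of variables, $\mathbf{id}(\gamma)$ by $\mathbf{id}^*(\gamma)$ for each $\gamma\in W$, and the other identifiers by distinct spare identifiers. Then $\nu^*$ is a match of $\sigma$ in $I^*$:

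- A relational atom with a data predicate keeps its image, which lies in $W\subseteq\mathcal D^*$.
- A relational atom with a metadata predicate is sent to a meta-fact over $A\cup\mathbf{id}^*(\mathcal D^*)$, which lies in $\mathcal F^*$.
- An id-atom $x=\mathbf{id}(P(\vec t))$ refers to the same fact $\gamma\in W$ as before, and $\nu^*(x)=\mathbf{id}^*(\gamma)$.
- Inequalities remain true, because the replacement is injective, leaves data constants unchanged, and produces no identifier occurring in $\Sigma$.

Since $\alpha,\beta\in\mathcal C\subseteq W$, the triple $(\mathcal C,\sigma,\nu^*)$ witnesses $\alpha\succ_{I^*}\beta$. ∎

**Theorem 1.** *For any finite set $\mathcal T$ of denial constraints and finite $\Sigma\subseteq\mathcal{PL}_{\mathsf{pos}}$, the set $\Sigma$ is $\mathcal T$-acyclic iff $\succ_{I^*}$ is acyclic.*

*Proof.* The forward direction holds because $I^*$ is an instance. For the converse, call a fact *cyclic* if it lies on a cycle of $\succ_I$ for some instance $I$, and let $Z$ be the set of cyclic facts in $\mathcal D^*$.

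Take any cyclic fact $\alpha$, its successor $\beta$ on a cycle in some instance $I$, and a witness for $\alpha\succ_I\beta$. Let $B$ be the set of data constants of this witness that are not in $A_0$. These are values of the variables of one rule and one constraint, so $|B|\le n=|A\setminus A_0|$. We can therefore pair the constants of $B\setminus A$ with distinct constants of $A\setminus(A_0\cup B)$. Let $\pi$ swap the two members of each pair and fix all other constants.

Apply $\pi$ to the whole of $I$, with each fact keeping its identifier. As $\pi$ is a permutation fixing the constants of $\mathcal T$ and $\Sigma$, it carries conflicts to conflicts and matches to matches. Hence $\pi(\beta)$ is cyclic, and the edge from $\pi(\alpha)$ to $\pi(\beta)$ has a witness whose data constants lie in $A$. Lemma 1 gives

$$\pi(\alpha)\succ_{I^*}\pi(\beta)\qquad\text{and so}\qquad\pi(\beta)\in Z.$$

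Moreover, if $\alpha\in Z$, then its constants lie in $A_0\cup(B\cap A)$, so $\pi(\alpha)=\alpha$.

Thus, if $\Sigma$ is not $\mathcal T$-acyclic, then $Z$ is nonempty and every element of $Z$ has a $\succ_{I^*}$-successor in $Z$. Since $Z$ is finite, $\succ_{I^*}$ has a cycle. ∎

**Theorem 2.** *For denial constraints and rules in $\mathcal{PL}_{\mathsf{pos}}$, $\mathcal T$-acyclicity is decidable. For fixed $k$ and $m$, it is in coNP if the constraints have width at most $k$ and use predicates of arity at most $m$.*

*Proof.* The instance $I^*$ is finite and computable, and its witnesses use only constants from $A\cup\mathbf{id}^*(\mathcal D^*)$. We can therefore compute $\succ_{I^*}$ by exhaustive search, and decidability follows from Theorem 1.

Now fix $k$ and $m$. A fact on a cycle belongs to a conflict, so its predicate occurs in $\mathcal T$. As $|A|\le 2n$, there are at most $n(2n)^m$ such facts in $\mathcal D^*$. To certify that $\Sigma$ is not $\mathcal T$-acyclic, guess a cycle of $\succ_{I^*}$ of at most this length and a witness for each edge, writing each identifier $\mathbf{id}^*(\gamma)$ as the fact $\gamma$ itself.

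The guess can be verified in polynomial time without constructing $I^*$. Matches are checked atom by atom, since membership in $\mathcal D^*\cup\mathcal F^*$ can be read off from the predicate and arguments. A conflict has at most $k$ facts. It is recognized by trying, for each of its subsets and each constraint, the at most $k^k$ ways of sending relational atoms to facts. ∎

## B Appendix: Proof of the Polynomial Bounds

**Theorem 3.** *For fixed $k$ and $m$, $\mathcal T$-acyclicity is in PTime for rules in $\mathcal{PL}_{\mathsf{pos}}$ and denial constraints that have width at most $k$ and use predicates of arity at most $m$.*

*Proof.* By Theorem 1, it suffices to compute $\succ_{I^*}$ in polynomial time. The bounds in the previous proof let us list all conflicts contained in $\mathcal D^*$ in polynomial time. It remains to decide, for $\alpha,\beta$ in a common conflict and $\sigma\in\Sigma$, whether $\sigma$ has a match in $I^*$ sending $x_1$ to $\mathbf{id}^*(\alpha)$ and $x_2$ to $\mathbf{id}^*(\beta)$. Add $x_1=\mathbf{id}(\alpha)$ and $x_2=\mathbf{id}(\beta)$ to the body, so that we only have to decide whether a match exists.

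Each position of a relational atom or id-atom requires either a data constant or an identifier. Reject if a constant is of the wrong kind for its position, or if a variable occurs in positions of both kinds. Otherwise, each variable is a *data variable* or an *identifier variable*. All relational atoms then hold under any assignment that sends data variables into $A$ and identifier variables into $\mathbf{id}^*(\mathcal D^*)$.

Call $P(\vec t)$ a *description* of $x$ if the body contains $x=\mathbf{id}(P(\vec t))$. Under a match, all descriptions of $x$ denote the same fact, so reject if two of them have different predicates. Let $\sim$ be the least equivalence relation on data variables and data constants that relates corresponding arguments of descriptions of the same variable. Every match gives equivalent terms the same value, so reject if two distinct constants are equivalent. Otherwise, define $\nu$ as follows:

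- A $\sim$-class containing a constant takes that constant as its value.
- The other classes take distinct values in $A\setminus A_0$ that occur in neither $\alpha$ nor $\beta$. There are enough of these, because $\alpha$ and $\beta$ lie in the image of one constraint, and this constraint and $\sigma$ together have at most $n$ variables.
- An identifier variable with a description $P(\vec t)$ takes the value $\mathbf{id}^*(P(\nu(\vec t)))$.
- The other identifier variables take distinct spare identifiers.

This assignment satisfies all relational atoms and id-atoms. No description uses $\mathsf{Aux}$, so $\nu$ gives two distinct terms of the body the same value in only two cases: they are $\sim$-equivalent, or they are variables whose descriptions have the same predicate and $\sim$-equivalent arguments. In both cases, every match also gives them the same value. Hence a match exists iff $\nu$ satisfies the inequalities. All these steps take polynomial time. ∎

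**Corollary 1.** *For DL-Lite$_{\mathsf{core}}$ ontologies and rules in $\mathcal{PL}_{\mathsf{pos}}$, $\mathcal T$-acyclicity is in PTime.*

*Proof.* We use the following result of Calvanese et al. (2007). From a DL-Lite$_{\mathsf{core}}$ ontology $\mathcal T$, one can compute in polynomial time a set of negative inclusions $B_1\sqsubseteq\neg B_2$ such that a dataset is inconsistent with $\mathcal T$ iff, read as an interpretation, it violates one of them. Here each $B_i$ is a unary predicate, $\exists R$ or $\exists R^-$, with $R$ a binary predicate.

These inclusions are binary denial constraints over predicates of arity at most two, and they have the same conflicts as $\mathcal T$. Since $\succ_I$ depends on $\mathcal T$ only through its conflicts, Theorem 3 applies with $k=m=2$. ∎
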